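# One-Item Association Rules Are Nearly Bayes Optimal for Positively Dependent Baskets

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential event prediction, the items of a basket are revealed one at a time, and each must be predicted from those before it. Association rules predict from small subsets of the basket, on the assumption that little is lost by ignoring the rest. We prove a quantitative form of this assumption. Suppose that baskets follow any totally positive (MTP₂) distribution on $n$ items and are revealed in random order. Then a max-score list of rules with at most *one* item on the left has log loss within $O((\log\log n)^3)$ per event of the Bayes predictor. Its perplexity is therefore optimal up to a factor $n^{o(1)}$, however sparse the baskets are. No condition is placed on the order or strength of the interactions or on hidden variables, and scores of the same quality can be learned in polynomial time. We also prove that the adjusted confidence algorithm of Rudin, Letham, Kogan and Madigan competes with every ranking procedure, once its recommendation list is lengthened by $n^{o(1)}$ times the size-biased mean basket size. Without total positivity, one-item rules can lose $\Omega(\log n)$ per event.

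**Keywords:** association rules, sequence prediction, total positivity, FKG lattice condition, statistical learning theory

## 1. Introduction

A shopper at an online grocery store has put a few dozen of the store's $n$ products into a basket, and the store must guess the next one. The ideal guess uses the conditional probability of each product given the whole basket. There are exponentially many such probabilities, and the current basket has probably never been seen before. A common substitute is to use rules such as *salsa* → *tortilla chips*, and to score each product by the strongest rule that applies.

Rudin et al. (2012) built a learning theory for this practice. Their bounds compare the true error of a rule list with its empirical error. Whether a rule list can approach the ideal predictor at all is a separate question, which they address by a modeling assumption (their Section 2.4): small subsets of the basket suffice to identify the likely next item. They work mainly with positive correlations. Their experiments use randomly ordered baskets and rules with at most one item on the left.

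Our main contribution is to show that positive dependence by itself forces an approximate form of that assumption. We express positive dependence by total positivity, also called the FKG lattice condition. This class has exponentially many free parameters and allows interactions of every order. Even so, a table of $n^2$ rule scores predicts almost as well as full knowledge of the distribution.

Loss is measured per *event*, that is, per purchased item. This matters because a basket of average size $T\ll n$ has entropy $O(T\log n)$, so a guarantee of small error per catalog item can be met by a predictor that has learned nothing. Per event, the Bayes predictor can beat a ranking by popularity by order $\log n$. One-item rules recover all but $O((\log\log n)^3)$ of that advantage.

The proof follows the posterior probability of an item as the basket grows. This probability can become large in two ways. It may make one large jump, and then we show that the item causing the jump already gives a good rule without its context. Or it may climb through many small jumps, and then we show that many other items must climb with it, and that these give good rules. Both arguments apply total positivity to unions of many independent baskets.

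Section 2 describes the algorithms and the model. Section 3 states the guarantees, and Section 4 proves them. Section 5 discusses related work.

## 2. Derivation of Algorithms

The set of items is $\mathcal X$, with $|\mathcal X|=n\ge16$. A basket $z\subseteq\mathcal X$ is drawn from a distribution $\mu$, and its items are revealed in uniformly random order. An *event* is a pair $(B,i)$, where $i$ is revealed when the current basket is $B$. Write
$$p_i=P(i\in z),\qquad T=\mathbb E|z|,\qquad T_2=\mathbb E|z|^2/T .$$
We assume $T\ge1$.

A *one-item rule* is $j\to i$, where $i\in\mathcal X$, $j\in\mathcal X\cup\{\varnothing\}$ and $j\ne i$. There are $n^2$ such rules. The left side $\varnothing$ applies to every basket, and $p_\varnothing=1$. A table of scores $s(j,i)\ge0$ defines the *max-score* model
$$s_i(B)=\max_{j\in B\cup\{\varnothing\}}s(j,i).$$
The model gives a probability and a rank to each $i\notin B$:
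$$\pi_s(i\mid B)=\frac{s_i(B)}{\sum_{k\notin B}s_k(B)},\qquad \operatorname{rank}_s(i\mid B)=\#\{k\notin B:s_k(B)\ge s_i(B)\}.$$
Ties thus count against the model. The *additive* model is defined in the same way, with a sum in place of the maximum. We consider two ways of obtaining a table from $m$ independent training baskets.

### 2.1 Adjusted Confidence Algorithm

The algorithm of Rudin et al. (2012) uses the max-score model with
$$s(j,i)=\frac{\#(j\cup i)}{\#j+K}.$$
Here $\#$ counts the training baskets containing the given items, $K\ge0$, and $0/0=0$. For $K=0$, rules are ranked by their ordinary confidence.

### 2.2 Fitted Score Algorithm

For an ordered basket $z$, let
$$F(s,z)=-\sum_{\text{events }(B,i)}\ln\sum_{j\in B\cup\{\varnothing\}}s(j,i)\;+\sum_{j\in z\cup\{\varnothing\}}\sum_i s(j,i).$$
This function is convex in $s$. The algorithm makes one pass of projected stochastic gradient descent on $[1/n,1]^{n^2}$, with step size $1/(n\sqrt m)$. It uses the average iterate in the additive model.

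### 2.3 Modeling Assumption

We assume that $\mu$ is *totally positive* (MTP₂):
$$\mu(z\cup z')\,\mu(z\cap z')\ge\mu(z)\,\mu(z')\qquad\text{for all }z,z'\subseteq\mathcal X .$$
For a distribution of full support, this says that the presence of one item never lowers the probability of another, whatever the rest of the basket is. Products and marginals of MTP₂ functions are MTP₂ (Karlin and Rinott, 1980). The class therefore includes all ferromagnetic Ising models, with arbitrary graphs, temperatures, external fields and hidden variables.

## 3. Generalization

We compare rule models with predictors that know $\mu$ and see the whole history of the current basket. The log loss per event of a predictor $\pi$ is
$$\operatorname{Loss}(\pi)=\frac1T\,\mathbb E\sum_{\text{events }(B,i)}\ln\frac1{\pi(i\mid B)},$$
and $\operatorname{Loss}^*$ is its minimum over all predictors. A *ranking procedure* $r$ gives distinct ranks $1,2,\dots$ to the items outside the current basket, as an arbitrary function of the history. The *fraction of events* with a given property is their expected number divided by $T$.

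Throughout this section, $C$ is an absolute constant and
$$\Lambda_n=\exp\big(C(\ln\ln n)^3\big)=n^{o(1)} .$$

### 3.1 Approximation by One-Item Rules

**Theorem 1** *(One-Item Rules Are Nearly Bayes Optimal)* For every MTP₂ distribution $\mu$ there is a table $s$ whose max-score model has the following properties.

(a) $\operatorname{Loss}(\pi_s)\le \operatorname{Loss}^*+C(\ln\ln n)^3$.

(b) For every ranking procedure $r$, we have $\operatorname{rank}_s(i\mid B)\le\Lambda_n\, r(i)$ on all but a fraction $C/\ln n$ of events.

By (b), for every list length $k$, the top $\Lambda_nk$ recommendations of the rules contain the next item almost as often as the best possible $k$ recommendations do.

**Note 1** *(on the need for an assumption):* Let $\mathcal X=\mathbb F_q^2$, and let $z$ consist of ten distinct random points on a random line. Two points determine the line, so $\operatorname{Loss}^*\le0.6\ln n$. Given a table, let $r_j(i)$ be the rank of $i$ in row $j$. Then $\pi_s(i\mid B)\le1/\max(1,\min_j r_j(i)-10)$, where $j$ ranges over $B\cup\{\varnothing\}$. Every pair of basket items is a uniform pair of distinct points, so $P(\min_jr_j(i)\le un)=O(u)$. Hence every table has loss at least $\ln n-O(1)$.

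### 3.2 Learning from Past Baskets

In the next two theorems, expectations and fractions of events also average over the training set.

**Theorem 2** *(Guarantee for the Adjusted Confidence Algorithm)* Let $\mu$ be MTP₂, $0\le K\le\ln^2n$, and $m\ge n^2(\ln n)^3/T$. For every ranking procedure $r$, the adjusted confidence algorithm satisfies
$$\operatorname{rank}_s(i\mid B)\le T_2\,\Lambda_n\,r(i)$$
on all but a fraction $C/\ln n$ of events.

If baskets have at most $n^{o(1)}$ items, the whole factor is $n^{o(1)}$. Fitting the scores removes the dependence on basket size.

**Theorem 3** *(Guarantee for the Fitted Score Algorithm)* Let $\mu$ be MTP₂ and $m=n^6$. The fitted score algorithm runs in polynomial time, and its output satisfies
$$\mathbb E\operatorname{Loss}(\pi_s)\le\operatorname{Loss}^*+C(\ln\ln n)^3 .$$

### 3.3 Summary of Bounds

All three bounds compare with the unrestricted optimum, and none depends on the probability of the rarest item. They are asymptotic statements about large catalogs. They are informative when $\ln(n/T)$ is large compared with $(\ln\ln n)^3$, and we have not optimized $C$ or the sample sizes. They do not say that the top recommendation agrees with the Bayes choice, and we do not claim that the exponent 3 is optimal.

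## 4. Proofs

We first put the basket in continuous time. Lemma 5 treats large jumps of the posterior. Lemma 6 shows that the posterior grows slowly without them, and Lemmas 7 and 8 treat slow growth. Proposition 9 combines these to cover almost all events by rules, and the theorems follow.

Write $\ell=\ln n$ and $J=\ell^A$, where $A$ is a sufficiently large absolute constant. We may assume that $n$ is large, since the theorems hold for bounded $n$ after increasing $C$. The notation $a\lesssim b$ means $a\le\ell^{C'}b$ for an absolute constant $C'$ **that does not depend on $A$**.

### 4.1 The Basket in Continuous Time

Add each item to $z$ independently with probability $n^{-3}$. The transition kernel is MTP₂, so the new law is MTP₂. It is within $n^{-2}$ of the old law in total variation. Until Section 4.6, the symbols $\mu,p_i,T$ refer to this smoothed law.

Let each item of $z$ arrive at an independent exponential time of rate 1, and let $B_t$ be the set that has arrived by time $t$. The order of arrival is uniform. Write $S+i=S\cup\{i\}$, and define
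$$Z_t(S)=\sum_{z\supseteq S}\mu(z)e^{-t|z|},\qquad \lambda_i(t,S)=\frac{Z_t(S+i)}{Z_t(S)} .$$
Given the history up to time $t$, the probability that $i\in z$ is $\lambda_i(t,B_t)$. For $i\notin B_t$, this is also the rate at which $i$ arrives. We abbreviate it to $\lambda_i(t)$ or $\lambda_i$. Smoothing gives
$$\lambda_i(t,S)\ge n^{-3}e^{-t}\ge n^{-4}\qquad(t\le\ln\ell).\tag{1}$$

The function $Z_t$ is a marginal of an MTP₂ function of $(S,z)$. Hence
$$g_{ij}:=\frac{\lambda_i(t,S+j)}{\lambda_i(t,S)}=g_{ji}\ge1 ,$$
so $\lambda_i$ is increasing in $S$. From $\partial_tZ_t(S)=-\sum_jZ_t(S+j)$ we get
$$\partial_t\lambda_i=-\lambda_i\chi_i,\qquad\text{where }\chi_i:=\sum_j\lambda_j(g_{ij}-1).\tag{2}$$
The quantity $\chi_i$ is the increase in the expected size of $z$ when $i$ arrives.

Let $U$ be a Poisson process of unit intensity on $(0,\infty)\times\mathcal X\times[0,1]$. A *run* starts from some set at some time, and adds $j$ to its current set $S$ at each point $(t,j,u)\in U$ with $u\le\lambda_j(t,S)$. We can realize $(B_t)$ as a run. Runs driven by the same $U$ preserve inclusion. By (2), $\lambda_i$ is a martingale along every run. It decreases between arrivals, and it *jumps by the factor* $g_{ij}$ when $j$ arrives.

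The *mass* of a property is the expected number of items $i\in z$ that have it. The total mass is $T$, and mass $O(T/\ell^5)$ is called *negligible*. We often use that $P(H,\,i\in z)=\mathbb E[1_H\lambda_i(\sigma)]$ when the event $H$ is determined by the stopping time $\sigma$.

**Lemma 4** *(Bounds on Total Intensity)*

(a) For all $S$ and $0<t\le\ln\ell$, we have $\sum_i\lambda_i(t,S)\le T+4\ell|S|/t$.

(b) For all $t>0$, both $\mathbb E\sum_i\lambda_i(t)\chi_i(t)$ and $\int_t^\infty\mathbb E\sum_i\lambda_i(t')\chi_i(t')^2\,dt'$ are at most $T/t$.

**Proof** (a) The sum is the posterior mean of $|z|$. The posterior mean of $e^{t|z|}$ is $P(S\subseteq z)/Z_t(S)$. By Jensen's inequality, the sum is at most $t^{-1}\ln(1/Z_t(S))$. By (1) and Jensen's inequality, $Z_t(S)\ge n^{-4|S|}Z_t(\varnothing)\ge n^{-4|S|}e^{-tT}$.

(b) We have $\lambda_i\chi_i=\operatorname{Cov}(1_{i\in z},|z|\mid B_t)$. Also, the martingale $\mathbb E[|z|\mid B_t]$ jumps by $\chi_i$ at rate $\lambda_i$. So both quantities equal $\mathbb E\operatorname{Var}(|z|\mid B_t)$. This is at most the mean squared error of the estimator $|B_t|/(1-e^{-t})$, which is $T/(e^t-1)$. ■

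Let $I=[n^{-3},\ln\ell]$, which is covered by $5\ell$ dyadic intervals. Consider tuples made of a time $t\in I$, a path of the basket, and distinct items $i,j\notin B_t$. Give them the *weight*
$$\lambda_i\lambda_jg_{ij}\,dt\,dP ,$$
which is symmetric in $i$ and $j$. For a set of tuples determined by the path before $t$, the weight is the expected number of its tuples in which $j$ arrives at $t$ and $i$ arrives later. It therefore bounds the mass of items $i$ that experience such a jump.

Put $c=\ell^{-7}$. A tuple is *strong* if $g_{ij}\ge1+c$. It is a *link* if it is strong and $\chi_i,\chi_j\le\ell^{16}/t$. Over strong tuples, $\sum_j\lambda_jg_{ij}\le2\chi_i/c$. By Lemma 4(b) and symmetry, the strong tuples that are not links have weight at most
$$\frac{4}{c\,\ell^{16}}\int_It\;\mathbb E\sum_i\lambda_i\chi_i^2\,dt\le\frac{40T}{\ell^{8}} .\tag{3}$$
Over links,
$$\sum_j\lambda_jg_{ij}\lesssim1/t .\tag{4}$$
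Consequently, for any events $H_i(t)$,
$$\text{weight of the links on which }H_i(t)\text{ holds}\;\lesssim\;\sup_t\,\mathbb E\sum_i\lambda_i1_{H_i(t)} .\tag{5}$$

### 4.2 Large Jumps

The next lemma says that a large jump caused by $j$ cannot usually depend on a context that is rare given $j$. Otherwise a union of many contexts and many triggers would violate Lemma 4(a).

**Lemma 5** *(Large Jumps Need No Rare Context)* For $t\in I$, let $\mathcal T_t$ be a set of triples $(S,i,j)$, with distinct $i,j\notin S$ and $g_{ij}>J$. Suppose that for almost every $t$ and all $i,j$,
$$\mathbb E\big[\lambda_j1\{(B_t,i,j)\in\mathcal T_t\}\big]\le p_j/J .\tag{6}$$
Then these triples have weight at most $T/\ell^5$.

**Proof** Suppose not. By (3), we may keep only links. Choose a time $t$ satisfying (6) at which the density of the weight is $\gtrsim T/t$. Each of $p_i,p_j,\lambda_i,\lambda_j,g_{ij}$ lies in one of $O(\ell)$ dyadic ranges. So there is a set $\mathcal T\subseteq\mathcal T_t$ of density $\gtrsim T/t$ on which all five are constant up to a factor 2. Put
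$$q_{ij}=P((B_t,i,j)\in\mathcal T).$$

Let $L$ be the smaller of the two ratios $\lambda_i/p_i$ and $\lambda_j/p_j$, which is defined up to a constant factor. By (6), $q_{ij}\lesssim1/(JL)$. This bound and our other conditions on $\mathcal T$ are symmetric in $i$ and $j$. Exchanging their roles if necessary, we may therefore assume that on $\mathcal T$, up to constant factors,
$$\lambda_j=a,\qquad p_j=a/L,\qquad \lambda_ig_{ij}=b,\qquad b/p_i\ge JL .$$
The density bound reads
$$ab\sum_{i,j}q_{ij}\gtrsim T/t.\tag{7}$$
Only $O(TL/a)$ items occur as $j$. Applying (4) to each of them shows that the density is $\lesssim TL/t$, so $L\gtrsim1$. Also $a=O(1/J)$, because $\lambda_jg_{ij}\le1$.

Let $k=J^{1/4}$ and $N=\lceil kL\rceil\lesssim kL$. Take independent copies $B^1,\dots,B^N$ of $B_t$. Independently, form a set $\Pi$ by including each item that occurs as $j$ with probability $kta\le1$. Let
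$$S^*=B^1\cup\dots\cup B^N\cup\Pi .$$
Then $\mathbb E|S^*|=O(NtT)$, and Lemma 4(a) gives
$$\mathbb E\sum_i\lambda_i(t,S^*)\lesssim NT.\tag{8}$$

Let $Y_i$ count the pairs $(h,j)$ with $(B^h,i,j)\in\mathcal T$ and $j\in\Pi$. By (4), $ab\sum_jq_{ij}\lesssim p_i/t$, so
$$\mathbb EY_i=Nkta\sum_jq_{ij}\lesssim Nkp_i/b\lesssim k^2/J .$$
Condition on one pair being counted. The expected number of other counted pairs is:

- $\lesssim k/J$ for pairs with the same $h$, by (4) and $g_{ij}>J$;
- at most $Nq_{ij}\lesssim k/J$ for pairs with the same $j$;
- at most $\mathbb EY_i$ for the remaining pairs.

For large $A$, it follows that $\mathbb EY_i^2\le2\,\mathbb EY_i$, and hence $P(Y_i\ge1)\ge\mathbb EY_i/2$. When $Y_i\ge1$, monotonicity gives $\lambda_i(t,S^*)=\Omega(b)$. By (7),
$$\mathbb E\sum_i\lambda_i(t,S^*)\gtrsim b\,Nkta\sum_{i,j}q_{ij}\gtrsim kNT .$$
This contradicts (8) for large $A$. ■

### 4.3 The Rate of Growth Without Large Jumps

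Define $\kappa$ by $J^{2\kappa}=4/3$. For $R\ge2$, let $G(R)=(2R\ell)^{20/\kappa}$. Then
$$\ln G(R)=O(\ln J\cdot\ln(R\ell)).$$

**Lemma 6** *(Growth Takes Time)* Let $\sigma_i\ge n^{-3}$ be stopping times, possibly infinite. The following property of $i$ has negligible mass: at some time $t$ with $\sigma_i<t\le\min(R\sigma_i,\ln\ell)$, we have $\lambda_i(t)\ge G(R)\lambda_i(\sigma_i)$, and $\lambda_i$ has made no jump by a factor above $J$ in $(\sigma_i,t]$.

**Proof** Fix one of the $5\ell$ dyadic intervals $[t',2t')$ that may contain $\sigma_i$, and put $t''=\min(2Rt',\ln\ell)$. Let $P^+$ be the law of the process whose arrival rates are doubled after time $t'$.

*We first bound $M_t=\sum_i\lambda_i(t)$ under $P^+$.* Put $\bar t=\min(t,1)$. Given $z$, the size $|B_t|$ is binomial, and $\mathbb E[e^{-|B_t|}\mid z]\le e^{-\bar t|z|/3}$. Jensen's inequality then gives $\mathbb E\exp(\bar tM_t/3-|B_t|)\le1$. The relative entropy of $P^+$ with respect to $P$, up to time $t$, is
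$$(2\ln2-1)\int_{t'}^t\mathbb E^+\sum_{j\notin B}\lambda_j\;\le\;\mathbb E^+|B_t|.$$
The variational inequality for relative entropy now gives $\mathbb E^+M_t\le6\,\mathbb E^+|B_t|/\bar t$. Thus
$$\tfrac{d}{dt}\mathbb E^+|B_t|\le12(1+1/t)\,\mathbb E^+|B_t| .$$
Integrating from $\mathbb E|B_{t'}|\le\min(t',1)\,T$, we obtain
$$\mathbb E^+M_{t''}\le6(2R\ell)^{12}T.\tag{9}$$

*Next we compare the two laws.* For $t\in[t',t'']$, let $u_i(t,S)=\mathbb E^+[\lambda_i(t'')\mid B_t=S]$. Monotone coupling shows that $u_i$ is increasing in $S$ and that $u_i\ge\lambda_i$. Put $v_j=u_i(t,S+j)/u_i(t,S)\ge1$. Then $\partial_tu_i=-2u_i\sum_j\lambda_j(v_j-1)$, so $u_i$ is a supermartingale under $P$.

Let $\alpha=\frac12+\kappa$. Consider $\lambda_i^\alpha u_i^{1/2}$ from time $\sigma_i$ on, set to zero at the first jump of $\lambda_i$ by a factor above $J$. We claim that this is a supermartingale under $P$. Items $j$ with $g_{ij}>J$ contribute negative drift. An item with $g=g_{ij}\le J$ and $v=v_j$ contributes a positive multiple of
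$$g^\alpha\sqrt v-v-\alpha(g-1).$$
If $g^\alpha\le2$, this is largest at $v=1$, where it is nonpositive by concavity of $g^\alpha$. If $g^\alpha>2$, then $4<g^{2\alpha}\le4g/3$, so $g>3$ and
$$g^\alpha\sqrt v-v\le g^{2\alpha}/4\le g/3\le(g-1)/2 .$$
This proves the claim.

Let $H_i$ be the event in the lemma, intersected with $\{\sigma_i\in[t',2t')\}$, and let $\rho$ be the first time that witnesses it. Multiply the supermartingale by $\lambda_i(\sigma_i)^{-\kappa}$, apply optional stopping, and use $u_i\ge\lambda_i$ at both ends. This gives
$$G(R)^\kappa\,\mathbb E[\lambda_i(\rho)1_{H_i}]\le\mathbb E\big[u_i(\sigma_i)1\{t'\le\sigma_i\le t''\}\big]\le\mathbb Eu_i(t').$$
Sum over $i$ using (9), and then over the dyadic intervals. The total mass is at most $30\ell(2R\ell)^{-8}T$. ■

### 4.4 Small Jumps

We now compare the basket with a second run that shares its noise $U$ after a time $t_0\in I$, where $2Jt_0\le1$. The intersection of the two runs has intensities close to the minimum of their intensities. Moreover, an item can keep its full intensity only if the items linked to it nearly keep theirs.

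**Lemma 7** *(Intersecting Two Runs)* Let $(S_t)$ be a run started at $t_0$ from a random set, with $(B_{t_0},S_{t_0})$ independent of the subsequent noise. There is a run $B^-_t\subseteq B_t\cap S_t$, started at a fixed time $t_1\le2Jt_0$, with the following properties. Put $d_i=1-\lambda_i(t,B_t^-)/\lambda_i(t,B_t)$.

(a) For every $t\ge t_1$,
$$\mathbb E\sum_i\lambda_id_i\,1\{\lambda_i(t,S_t)\ge\lambda_i\}\lesssim T/\sqrt J .$$

(b) For $\delta\le c/4$, the integral of $d_j1\{d_i\le\delta\}$ over the strong tuples with $t\ge t_1$, with respect to weight, is at most $4\delta T/c$. The same holds with $i$ and $j$ exchanged.

**Proof** (a) Define
$$\Phi(t)=\mathbb E\ln\frac{Z_t(B_t\cup S_t)\,Z_t(B_t\cap S_t)}{Z_t(B_t)\,Z_t(S_t)} .$$
Total positivity gives $\Phi\ge0$. Since $Z_t$ is decreasing in its set argument, (1) gives $\Phi(t_0)\le4\ell\,\mathbb E|B_{t_0}|\le4\ell t_0T$.

Suppose a growing set $Y$ gains each item $j$ at rate $a_j$, where we put $a_j=1$ for $j\in Y$. Then $\ln Z_t(Y)$ has drift
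$$\sum_j\big[a_j\ln\lambda_j(t,Y)-\lambda_j(t,Y)\big]=\sum_j\big[a_j\ln a_j-a_j-D(a_j,\lambda_j(t,Y))\big],$$
where $D(a,\lambda)=a\ln(a/\lambda)-a+\lambda\ge0$. For $B_t$ and $S_t$, the $D$ terms vanish. The union gains $j$ at the larger of their two rates, and the intersection gains it at the smaller, which we call $a_j^-$. So the terms $a\ln a-a$ cancel in $\Phi'$, and
$$\Phi'(t)\le-\mathbb E\sum_jD\big(a_j^-,\lambda_j(t,B_t\cap S_t)\big).$$
At some $t_1\in[t_0,2Jt_0]$, the last expectation is at most $4\ell T/J$. Start $B^-$ from $B_{t_1}\cap S_{t_1}$.

For $\lambda\le a$ we have $D(a,\lambda)\ge(a-\lambda)^2/(2a)$, and $\mathbb E\sum_ja_j^-\le T$. By Cauchy–Schwarz,
$$\mathbb E\sum_j\big[a_j^--\lambda_j(t,B_t^-)\big]\le T\sqrt{8\ell/J}$$
at $t=t_1$. Each summand is a minimum of two martingales less a martingale, so the bound persists for $t\ge t_1$. The summand is nonnegative, and it equals $\lambda_jd_j$ when $\lambda_j(t,S_t)\ge\lambda_j$. This proves (a).

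(b) An item $j\notin B_t$ arrives in $B$ but not in $B^-$ at rate $\lambda_jd_j$. If the tuple is strong, this arrival raises $\lambda_i$ to $\lambda_ig_{ij}$ and leaves $d_i\ge1-1/g_{ij}\ge c/2$.

Let $\sigma_h$ and $\rho_h$ be the beginning and end of the $h$th upcrossing of $[\delta,c/2]$ by $d_i$. Put $b_h=\mathbb E[\lambda_i(\rho_h);\rho_h<\infty]$ and $b_0=p_i$. The contribution of $i$ to the integral is at most $\sum_{h\ge1}b_h$. Both $\lambda_id_i$ and $\lambda_i$ are nonnegative martingales, so
$$\tfrac c2\,b_h\le\mathbb E[(\lambda_id_i)(\sigma_h);\sigma_h<\infty]\le\delta\,b_{h-1}.$$
Hence $\sum_{h\ge1}b_h\le4\delta p_i/c$. Sum over $i$. The last assertion follows from the symmetry of the weight. ■

The next lemma turns links at a later time into correlations between items at an earlier time. The families $\mathcal P_i$ in it are arbitrary, and need not be monotone.

**Lemma 8** *(Linked Items Rise Together)* Let $\mathcal P_i$ be families of subsets of $\mathcal X$, with $\mathcal P_i$ empty unless $p_i\in(p/2,p]$. Let $t_2\le1$, and suppose that the links with
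$$t\in[2Jt_0,t_2],\qquad B_{t_0}\in\mathcal P_i,\qquad\lambda_ig_{ij}\le x_2$$
have weight at least $T/\ell^6$. Then there is a probability vector $\omega$, supported on items with $\mathcal P_i$ nonempty, such that
$$\max_i\omega_i\lesssim t_2x_2\qquad\text{and}\qquad\mathbb E\Big(\sum_i\omega_i1\{B_{t_0}\in\mathcal P_i\}\Big)^2\gtrsim\frac p{x_2}.$$

**Proof** Write $\xi=B_{t_0}$, and let $U$ denote the noise after $t_0$. Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$. Write $B_t^{\xi'}$ for the run from $\xi'$, and $S_t^N$ for the run from $\xi^1\cup\dots\cup\xi^N$. All runs use $U$. Given $(t,U,\xi)$, define
$$\mathcal G_i=\{\xi'\in\mathcal P_i:\lambda_i(t,B_t^{\xi'})\ge\lambda_i(t,B_t)\},\qquad w_i=P(\xi^1\in\mathcal G_i).$$
Define also
$$\theta_i=p_i+\sum_N\frac1N\,\mathbb E[\lambda_i(t,S^N_t)\mid U],$$
where $N$ ranges over the powers of two up to $n^5$. Lemma 4(a) at time $t_0$ and the martingale property give $\mathbb E\sum_i\theta_i\lesssim T$.

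*Step 1: pruning the links.* Fix $(t,U,i)$. Since $w_i$ is an upper-tail probability, $P(\xi\in\mathcal P_i,\ w_i\le v)\le v$ for every $v$. Splitting $\lambda_i$ into dyadic ranges gives, for any $\beta>0$,
$$\mathbb E_\xi\big[\lambda_i1\{\xi\in\mathcal P_i,\ w_i\lambda_i<\beta\theta_i\}\big]\lesssim\beta\theta_i .$$
By (5), we can choose $\beta\in(0,1]$ with $\beta\gtrsim1$ so that half of the weight satisfies
$$w_i\lambda_i\ge\beta\theta_i .\tag{10}$$
Keep only these links. They have $w_i\ge\beta p_i\ge n^{-4}$, so we may further keep a part of weight $\gtrsim T$ on which $w_i\in(w/2,w]$, for a single number $w$. By (10),
$$w\gtrsim p/x_2.\tag{11}$$

Group the remaining links by $(t,U,\xi,j)$. The groups with $\sum_i\lambda_ig_{ij}<\beta'/t$ have total weight $\lesssim\beta'T$. Discard them, choosing $\beta'\gtrsim1$ so that half of the weight remains. In each remaining group, let $\omega$ be the probability vector proportional to $\lambda_ig_{ij}$ on the items $i$ of the group. Then $\max_i\omega_i\lesssim t_2x_2$.

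It suffices to find one group and a family $\mathcal B$ of sets such that
$$P(\xi^1\in\mathcal B)\lesssim w,\qquad\sum_i\omega_iP(\xi^1\in\mathcal G_i\cap\mathcal B)\ge w/4.\tag{12}$$
Indeed, $\mathcal G_i\subseteq\mathcal P_i$, so Cauchy–Schwarz then shows that the second moment in the lemma is $\gtrsim w$, and (11) finishes the proof.

Put $\eta=\beta/32$. If $w>\eta$, take $\mathcal B$ to contain every set. Otherwise, choose a power of two $N$ with $\eta/2<Nw\le\eta$.

*Step 2: reaching one item of a group means reaching half of it.* Apply Lemma 7 with $S=S^N$. Say that $i$ is *hit* if one of $\xi^1,\dots,\xi^N$ lies in $\mathcal G_i$. In that case $\lambda_i(t,S_t^N)\ge\lambda_i$. For a group, let $\mathcal C_N$ be the event
$$\sum_i\omega_i1\{\lambda_i(t,S_t^N)\ge\lambda_i/2\}\ge\tfrac12 .$$
We bound the weight of the remaining links for which $i$ is hit but $\mathcal C_N$ fails, averaging also over the copies. There are three cases.

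- If $d_i>J^{-1/4}$, then Lemma 7(a) and (5) bound the weight by $\lesssim TJ^{-1/4}$.
- If $d_i\le J^{-1/4}$ and $d_j>J^{-1/8}$, then Lemma 7(b) bounds it by $\lesssim TJ^{-1/8}$.
- Suppose $d_j\le J^{-1/8}$. Since $B^-\subseteq S^N$ and $\mathcal C_N$ fails, at least half of the group's weight lies on items $i'$ with $d_{i'}>1/2$. The exchanged form of Lemma 7(b) bounds the weight by $\lesssim TJ^{-1/8}$.

The remaining links have weight $\gtrsim T$. Hence some group satisfies
$$\sum_i\omega_iP(i\text{ is hit},\ \mathcal C_N\text{ fails})\lesssim J^{-1/8},\tag{13}$$
where now only the copies $\xi^h$ are random. Fix this group.

*Step 3: the family $\mathcal B$.* Let
$$\mathcal B=\{\xi':P(\mathcal C_N\mid\xi^1=\xi')\ge1/2\}.$$
Two applications of Markov's inequality, together with (10), give
$$P(\mathcal C_{2N})\le8N\sum_i\omega_i\theta_i/\lambda_i\le8Nw/\beta\le1/4 .$$
Suppose that $P(\xi^1\in\mathcal B)\ge1/N$. Then one of the first $N$ copies lies in $\mathcal B$ with probability at least $1-1/e$. Combining it with $N-1$ of the other $N$ copies, and using monotonicity, gives $P(\mathcal C_{2N})\ge(1-1/e)/2>1/4$. This is impossible, so $P(\xi^1\in\mathcal B)<1/N\lesssim w$.

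Finally, distinguish whether $\xi^1$ is the only copy in $\mathcal G_i$. By exchangeability,
$$\tfrac12P(\xi^1\in\mathcal G_i\setminus\mathcal B)\le P(\xi^1\in\mathcal G_i,\ \mathcal C_N\text{ fails})\le\frac{P(i\text{ is hit},\ \mathcal C_N\text{ fails})}N+Nw^2 .$$
Average over $\omega$. We have $Nw^2\le w/32$ and $1/N\lesssim w$. By (13), for large $A$ we get $\sum_i\omega_iP(\xi^1\in\mathcal G_i\setminus\mathcal B)\le w/4$. Since $w_i>w/2$, this proves (12). ■

### 4.5 Covering the Events by Rules

Define $\operatorname{cost}(s)=\sum_{j,i}p_j\,s(j,i)$. An *arrival* is a triple $(t,S,i)$, meaning that $i$ arrives at time $t$ when the basket is $S$. Its *level* is $\lambda_i(t,S)$.

**Proposition 9** *(A Cheap Cover)* There are a number $\Lambda=\exp(O((\ln\ell)^3))$ and a table $s^\circ$ with entries in $[0,1]$ such that:

- $\operatorname{cost}(s^\circ)\le\Lambda T$;
- $s^\circ(j,i)\le\Lambda\,P(i\in z\mid j\in z)$ for every rule;
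- $s_i^\circ(S)\ge\lambda_i(t,S)$ for all arrivals except a set of mass at most $3T/\ell$.

**Proof** For $x>0$, define
$$x_0=\ell^{-10}x,\qquad x_1=J\,G(4J)\,x,\qquad x_2=\ell^6J^2x_1,$$
$$R=(x_2/x_0)^3,\qquad\Gamma=2G(R)\,x_2/x,\qquad\Lambda=\Gamma^3 .$$
The numbers $R,\Gamma,\Lambda$ do not depend on $x$. We have $\ln R=O((\ln\ell)^2)$ and $\ln\Lambda=O((\ln\ell)^3)$.

Consider only arrivals with $t\in[1/\ell,\ln\ell]$. The others have mass at most $2T/\ell$. For a power of two $y\in[n^{-4},1]$, say that the rule $j\to i$ with score $y$ *covers* the arrivals $(t,S,i)$ with $j\in S\cup\{\varnothing\}$ and level at most $y$. Starting from no rules, keep adding any scored rule that newly covers mass at least $yp_j/\Lambda$. Let $s^\circ(j,i)$ be the largest score added for $j\to i$, or zero if there is none.

The first assertion holds because the total mass is $T$. The second holds because $j\to i$ covers mass at most $P(i,j\in z)$.

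Suppose that mass more than $T/\ell$ is left uncovered. Then there are $y,p$ and a set $\mathcal E$ of uncovered arrivals, of mass at least $T/\ell^4$, with levels in $(y/2,y]$ and $p_i\in(p/2,p]$. Since the procedure has stopped, for every rule $j\to i$,
$$P\big(i\text{ makes an arrival }(t,S,i)\in\mathcal E\text{ with }j\in S\cup\{\varnothing\}\big)\le yp_j/\Lambda .\tag{14}$$
Set $x=y/\Gamma$. At most $2T/p$ items occur in $\mathcal E$, so (14) with $j=\varnothing$ gives $p\le2\ell^4y/\Lambda<x$.

For an item $i$, let $\tau,\tau_1,\tau_2$ be the first times at which $\lambda_i$ reaches $x$, $x_1$ and $x_2/J$. For an arrival in $\mathcal E$, all three precede the arrival. Let $e_i(t,S)$ be the probability, given $B_t=S$, that $i$ makes an arrival in $\mathcal E$ after time $t$. We show that all but a negligible part of $\mathcal E$ has the following five properties.

**(i)** *We have $\tau\ge n^{-3}$.* Since $p_i<x$, some item must arrive by time $\tau$. Given $z$, an arrival before $n^{-3}$ has probability at most $n^{-2}$.

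**(ii)** *We have $e_i\ge x_0$ from $\tau$ until $i$ arrives.*By optional stopping, the arrivals in $\mathcal E$ that are preceded by a time with $e_i<\ell^{-5}\lambda_i$ have mass at most $T/\ell^5$. Also $P(\tau<\infty)\le p_i/x$. So the items whose $\lambda_i$ falls below $\ell^{-5}x$ after $\tau$ have mass at most $T/\ell^5$.

**(iii)** *From $\tau$ until $i$ arrives, including time $\tau$ itself, $\lambda_i$ makes no jump by a factor above $J$.*

Given an arrival with time at least $1/\ell$, the arrival time of any earlier item has density at most $2\ell$. So (14) gives, for almost every $t$,
$$\mathbb E\big[1\{i,j\notin B_t\}\,\lambda_j\,e_i(t,B_t+j)\big]\le2\ell\,yp_j/\Lambda .$$
Hence the triples with $g_{ij}>J$ and $e_i(t,S+j)\ge x_0$ satisfy (6), because $2\ell y/(\Lambda x_0)\le1/J$. By (i), (ii) and Lemma 5, property (iii) fails on negligible mass.

**(iv)** *We have $\tau_1>4J\tau$ and $\tau_2\le(\ln\ell)/R$.*

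By (iii), $\lambda_i(\tau)\le Jx$ and $\lambda_i(\tau_2)\le x_2$. So $\lambda_i$ grows by a factor $G(4J)$ between $\tau$ and $\tau_1$. Between $\tau_2$ and the arrival, it grows by a factor at least $y/(2x_2)=G(R)$. The arrival occurs by time $\ln\ell$. Apply Lemma 6 to each stretch.

**(v)** *In $(\tau_1,\tau_2]$, $\lambda_i$ makes a jump by a factor at least $1+c$.*

By (iii), $\lambda_i(\tau_2)\ge\ell^6\lambda_i(\tau_1)$. Consider $\lambda_i^2\exp(-c\int_{\tau_1}^t\chi_i)$, set to zero at the first such jump after $\tau_1$. This is a supermartingale, since
$$\sum_{j:\,g_{ij}<1+c}\lambda_j(g_{ij}-1)^2\le c\chi_i .$$
By optional stopping, the failures of (v) with $c\int_I\chi_i\le1$ have mass at most $eT/\ell^6$. By Lemma 4(b) and Markov's inequality, the items with $c\int_I\chi_i>1$ have mass at most $4c\ell T$. Both are negligible.

Arrivals with all five properties thus have mass at least $T/(2\ell^4)$. Round $\tau$ up to a power of two. One value $t_0$ accounts for mass at least $T/(10\ell^5)$. Let
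$$\mathcal P_i=\{S\not\ni i:\ e_i(t_0,S)\ge x_0\},\qquad t_2=(\ln\ell)/R .$$
For these arrivals, (ii) and (iv) give $B_{t_0}\in\mathcal P_i$. The jump in (v) occurs in $[2Jt_0,t_2]$, and it ends at a value at most $x_2$. After removing the tuples counted in (3), the hypothesis of Lemma 8 holds. Let $\omega$ be the vector it provides, and put
$$X=\sum_i\omega_i\,1\{i\text{ makes an arrival in }\mathcal E\}.$$
Conditioning on $B_{t_0}$ and using Lemma 8 gives
$$\mathbb EX^2\gtrsim x_0^2\,p/x_2 .$$

On the other hand, if two distinct items both make arrivals in $\mathcal E$, the earlier one is in the basket when the later one arrives. By (14), this has probability at most $2yp/\Lambda$. Therefore
$$\mathbb EX^2\le p\max_i\omega_i+2yp/\Lambda\lesssim p\,(t_2x_2+y/\Lambda).$$
Comparing the two bounds, and using $x_2\le y$, we get
$$1\lesssim\frac{t_2x_2^2}{x_0^2}+\frac{yx_2}{\Lambda x_0^2}\lesssim\frac{x_0}{x_2}+\frac1\Gamma\lesssim\frac1J .$$
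This is false for large $A$. So the uncovered mass is at most $T/\ell$, which proves the third assertion. ■

### 4.6 Proofs of the Theorems

We first record two consequences of low cost, still under the smoothed law. Both hold for max-score and for additive models. Put
$$\nu=\sum_{k\notin B_t}\lambda_k,\qquad\Sigma=\sum_{k\notin B_t}s_k(B_t).$$
Given that an arrival occurs at time $t$, it is $i$ with probability $\lambda_i/\nu$. So the predictor $\lambda_i/\nu$, which also sees the clock, has loss at most $\operatorname{Loss}^*$. Arrivals occur at total rate $\nu$, so
$$\mathbb E\sum_{\text{arrivals}}e^{-t}\,\Sigma/\nu\le\int_0^\infty e^{-t}\,\mathbb E\Sigma\,dt\le\operatorname{cost}(s).\tag{15}$$

*Log loss.* We have $\ln(\Sigma/\nu)\le t-1+e^{-t}\Sigma/\nu$, and arrival times have mean 1. Hence
$$T\big(\operatorname{Loss}(\pi_s)-\operatorname{Loss}^*\big)\le\mathbb E\sum_{\text{arrivals}}\ln\frac{\lambda_i}{s_i(B)}+\operatorname{cost}(s).\tag{16}$$

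*Ranks.* Let $s$ be a table, possibly random but independent of the basket. Suppose that $\mathbb E\operatorname{cost}(s)\le\gamma T$, and that $s_i(B)\ge\lambda_i/\Lambda'$ outside mass $O(T/\ell)$.

By (15) and Markov's inequality, and discarding $t>\ln\ell$, we have $\Sigma\le\ell^2\gamma\nu$ outside mass $2T/\ell$. For any ranking procedure $r$, the arrivals with $\lambda_i<\nu/(\ell^2r(i))$ have mass at most $T\ell^{-2}\sum_{k\le n}1/k=O(T/\ell)$. Since $\operatorname{rank}_s(i\mid B)\le\Sigma/s_i(B)$, we conclude that outside mass $O(T/\ell)$,
$$\operatorname{rank}_s(i\mid B)\le\ell^4\gamma\Lambda'\,r(i).\tag{17}$$

*Removing the smoothing.* The two laws differ by at most $n^{-2}$ in total variation. So expected numbers of events differ by at most $1/n$. For a predictor whose probabilities are at least $n^{-3}$, the expected total log losses differ by $O(1)$. Averaging the optimal predictor for the original law with the uniform predictor shows that smoothing raises $\operatorname{Loss}^*$ by at most $\ln2+O(1/T)$. It therefore suffices to prove each theorem with the test basket drawn from the smoothed law.

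**Proof** *(Of Theorem 1)* Let $s^*(j,i)=\max(s^\circ(j,i)/\Lambda,\,1/n)$. Then $\operatorname{cost}(s^*)\le2T+1\le3T$. Outside mass $3T/\ell$ we have $s_i^*(B)\ge\lambda_i/\Lambda$, and we always have $\lambda_i/s_i^*(B)\le n$. So for $s=s^*$, the right side of (16) is at most
$$T(\ln\Lambda+6).\tag{18}$$
This proves (a). Part (b) follows from (17) with $\gamma=3$ and $\Lambda'=\Lambda$. ■

**Proof** *(Of Theorem 2)* Call a rule $j\to i$ *frequent* if the smoothed probability of $\{i,j\in z\}$ is at least $T/(\ell n^2)$. The other rules cover total mass at most $T/\ell$.

Smoothing changes this probability by at most $2n^{-3}$. So under the original law, each frequent rule has at least half its smoothed probability, and its expected count in the training set is at least $\ell^2/2$. By Chernoff bounds, with probability at least $1-1/\ell$, every frequent rule has $\#(j\cup i)$ at least half its mean and $\#j$ at most twice its mean. Since $K\le\ell^2$, its adjusted confidence is then at least $1/16$ of the smoothed $P(i\in z\mid j\in z)$.

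By Proposition 9, it follows that $s_i(B)\ge\lambda_i/(16\Lambda)$ outside mass $O(T/\ell)$.

Conditioning on $\#j$ shows that the expected adjusted confidence is at most the true confidence. Hence
$$\mathbb E\operatorname{cost}(s)\le\mathbb E|z|^2+1/n\le2T_2T ,$$
with $\mathbb E|z|^2$ taken under the original law. Apply (17) with $\gamma=2T_2$ and $\Lambda'=16\Lambda$. ■

**Proof** *(Of Theorem 3)* The domain $[1/n,1]^{n^2}$ has diameter at most $n$, and the gradients of $F(\cdot,z)$ on it have norm at most $n^2$. The standard bound for projected stochastic gradient descent (Shalev-Shwartz and Ben-David, 2014, Chapter 14) shows that the output has expected objective within $n^3/\sqrt m=1$ of the minimum. Since $|F|=O(n^2)$, the same holds under the smoothed law, with an $O(1)$ loss.

For an additive model, the right side of (16) equals $\mathbb EF(s,z)$ plus a quantity that does not depend on $s$. At $s=s^*$ it is bounded by (18), because the additive scores are at least the max-scores. So the expected excess loss of the output is at most $\ln\Lambda+O(1)$. ■

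## 5. Related Works

**Association Rules and Short Contexts**

The prediction problem, the max-score model and the adjusted confidence come from Rudin et al. (2012). Their results bound estimation error, and Theorem 1 supplies a bound on approximation error. Sharan et al. (2018) show that a short window of recent observations predicts well when the mutual information between past and future is bounded. We make no such assumption, and the information here can be of order $T\log n$. Chow and Liu (1968) find the best tree approximation of a distribution, but it need not be a good approximation. Bresler and Karzand (2020) study prediction when the true model is a tree.

**Learning under Total Positivity**

The lattice condition is that of Fortuin, Kasteleyn and Ginibre (1971). Lauritzen et al. (2021) study maximum likelihood for binary MTP₂ families, and Hütter et al. (2020) obtain nonparametric rates in two dimensions. In the Gaussian case, Soloff et al. (2020) prove high-dimensional consistency in a per-coordinate loss. Bresler et al. (2018) and Goel (2019) learn ferromagnetic models with hidden variables under conditions on degrees or interaction strengths. We know of no earlier per-event guarantee that holds over the whole binary MTP₂ class.

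For product measures, Liu and Meng (2026) prove Friedgut's conjecture that increasing functions with small relative boundary have narrow DNF approximations. That result also produces short positive rules in a sparse setting. It concerns independent coordinates, and we do not use it.

**Techniques**

Several of our tools have earlier sources. Driving a process by a Poisson field is the embedding used by Brémaud and Massoulié (1996). Revealing only the items that are present is the negative-field localization of Chen and Eldan (2022). Lemma 4(b) uses the comparison with a linear estimator found in El Alaoui and Montanari (2022). The cancellation in Lemma 7(a) is in the spirit of the transport proof of the four functions theorem by Gozlan et al. (2021). The supermartingale in Lemma 6 is modeled on martingale proofs of hypercontractivity (Neveu, 1976).

## 6. Conclusion

We have shown that for positively dependent baskets revealed in random order, one item of context per rule is enough to match the Bayes predictor up to a factor $n^{o(1)}$ in perplexity. This holds for every MTP₂ distribution, and rules of this quality can be learned in polynomial time. We leave two questions open. One is the exact order of the excess loss of one-item rules. The other is whether rules of bounded length can reduce the excess loss per event to any given $\varepsilon$, uniformly over sparse baskets.
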